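# Learning parametric policies and transition models of Markov decision processes with optimal dependence on the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stationary (state, action, next state) samples are needed to learn a sparse Boltzmann policy and transition model that reproduce the average reward of a Markov Decision Process. To reach regret $\varepsilon$, the guarantee of Xu, Zhu and Paschalidis requires a sample size polynomial in $\kappa/\varepsilon$, where $\kappa$ is a condition number of the chain. We give an estimator for which $\kappa$ enters only through $\log(2+\kappa\varepsilon)$, and we prove that this dependence is optimal. For small $\varepsilon$, the minimax sample complexity does not depend on $\kappa$ at all. We also show that regularized logistic regression can need exponentially more samples, and that our guarantee cannot be attained in polynomial time unless NP = RP.

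**Keywords:** Policy learning; Learning transition dynamics; Markov Decision Processes; Sample complexity; Minimum distance estimation.

## 1. Introduction

A Markov Decision Process (MDP) is often known only through records of an agent operating it, such as a physician treating patients or a person steering a robot. From these records one would like to build a simulator, consisting of a policy and a transition model, whose long-run behavior agrees with the real system.

Xu, Zhu and Paschalidis [16] fit both components by $\ell_1$-regularized logistic regression. Their main result, Theorem 5.3, shows that log-loss errors of at most $\varepsilon$ lead to an average reward error of at most $2\sqrt{\varepsilon\ln 2}\,R_{\max}(1+2\kappa)$. Here $\kappa$ is a condition number of the estimated chain. It is large when the chain moves slowly, and the resulting sample size is polynomial in it.

We show that almost all of this cost is avoidable. Logistic regression conditions on the observed states. Those states are themselves draws from the stationary distribution, so they are informative about exactly those parameter errors that a slow chain amplifies.

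### 1.1. Related Work

The analysis in [16] extends [9], which assumes known dynamics. Both use perturbation bounds that are linear in the condition number, as do average-reward policy improvement results such as [19]. A square-root dependence is obtained in [10] for Gibbs samplers of graphical models. Horizon-free guarantees for maximum likelihood are proved in [8,15], where one sample is an entire trajectory. Our perturbation lemma borrows the idea, used in [8], of comparing laws of trajectories. The recent work [4] estimates a tabular chain without mixing assumptions, under a divergence rate that does not control the stationary distribution.

The idea of using the observed state distribution has appeared before. The method in [12] adds the stationary distribution to the likelihood. In [18], stationary samples are used to match feature expectations with known dynamics or a simulator, for rewards in a given linear family. That paper also observes that estimating the policy directly cannot be oblivious to the mixing time. Neither work determines the sample complexity of the problem in [16].

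The strongest benchmark we know comes from general density estimation. Let $k$ be the total sparsity, $\Gamma$ the logarithmic cost of choosing a support, and $B$ the diameter of the parameter set on one support (see Section 2). Minimum distance estimation [7,17] on a grid of mesh $\varepsilon/\kappa$ needs

$$O\big(\varepsilon^{-2}[\Gamma+k\log(B\kappa/\varepsilon)+\log(1/\delta)]\big) \tag{1}$$

samples. We have not seen (1) stated for this problem, but we regard it as known.

### 1.2. Contributions

Our main result, Theorem 5.5, achieves regret $\varepsilon R_{\max}$ for all rewards simultaneously with

$$O\big(\varepsilon^{-2}[\Gamma+k\log(2+B^9\kappa\varepsilon)+\log(1/\delta)]\big) \tag{2}$$

samples. Here $\kappa$ refers to the true chain and need not be known. The bound is never worse than (1), up to a constant factor. It replaces $\kappa/\varepsilon$ by $\kappa\varepsilon$, so the middle term is absorbed by $\Gamma$ when $\varepsilon$ is small. It does not involve the numbers of actions or successor states, which enter [16] polynomially.

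Theorem 6.1 gives the lower bound (2) with the factor $B^9$ deleted. The two bounds agree up to absolute constants for small $\kappa\varepsilon$, for large $\kappa\varepsilon$, and for all $\kappa\varepsilon$ in the high-dimensional regime. For the estimator of [16] itself, we improve the factor $\kappa$ in the regret to $\sqrt\kappa$ and show that this is tight. Our estimator uses exhaustive search, and Proposition 6.3 shows that polynomial time is not attainable in general.

Section 2 states the problem and Section 3 the algorithm. Section 4 controls the log-loss, Section 5 bounds the regret, and Section 6 proves the lower bounds. Section 7 concludes.

**Notational conventions:** Vectors are columns and prime denotes transpose. The all-ones vector is $\mathbf e$, and $\preceq$ is the semidefinite order. We write $D(\cdot\|\cdot)$ for the Kullback-Leibler (KL) divergence and $h(\mathbf p,\mathbf q)=\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|_2$ for the Hellinger distance. Recall that $h^2\le D$, $\|\mathbf p-\mathbf q\|_1\le 2h$ and $\|\mathbf p-\mathbf q\|_1^2\le 2D$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

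## 2. Problem Formulation

We use the model of [16]. The state set $\mathcal S$ and action set $\mathcal A$ are finite, and state $s$ has a known set $\mathcal N_s$ of successors. For known features $\boldsymbol\psi(s,a,q)\in[0,1]^N$ and $\boldsymbol\phi(s,a)\in[0,1]^n$, let

$$P_{\boldsymbol\xi}(q|s,a)\propto e^{\boldsymbol\xi'\boldsymbol\psi(s,a,q)}\quad(q\in\mathcal N_s),\qquad \mu_{\boldsymbol\theta}(a|s)\propto e^{\boldsymbol\theta'\boldsymbol\phi(s,a)}.$$

Write $\mathbf w=(\boldsymbol\xi,\boldsymbol\theta)$. The successor graph is assumed strongly connected, so the state transition matrix $\mathbf M_{\mathbf w}$ has a unique stationary distribution $\boldsymbol\pi_{\mathbf w}$. Let $\mathcal Y$ be the set of feasible tuples $y=(s,a,q)$, and define

$$p_{\mathbf w}(y)=\mu_{\boldsymbol\theta}(a|s)P_{\boldsymbol\xi}(q|s,a),\qquad \nu_{\mathbf w}(y)=\pi_{\mathbf w}(s)p_{\mathbf w}(y).$$

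The state-action marginal of $\boldsymbol\nu_{\mathbf w}$ is $\boldsymbol\eta_{\mathbf w}$. The average reward is $\bar R(\mathbf w)=\sum_{s,a}\eta_{\mathbf w}(s,a)R(s,a)$.

We observe $m$ i.i.d. tuples from $\boldsymbol\nu^*=\boldsymbol\nu_{\mathbf w^*}$. The true parameter lies in the set $\mathcal W$ of vectors with entries bounded by $K\ge1$, at most $l$ nonzero entries in $\boldsymbol\xi$, and at most $r$ in $\boldsymbol\theta$. Put

$$k=r+l,\qquad B=2kK,\qquad \Gamma=r\log\frac{en}{r}+l\log\frac{eN}{l}.$$

A term with $r=0$ or $l=0$ is omitted, and $\Gamma\ge k\ge1$. The set $\mathcal W$ is a union of at most $e^\Gamma$ boxes $\mathcal W_{\mathcal I}$, one for each support $\mathcal I$. Each box has dimension $k$ and $\ell_1$-diameter $B$.

The regret of [16] is $\mathrm{Reg}=\bar R(\mathbf w^*)-\bar R(\hat{\mathbf w})$. The estimator there does not use $R$, and its guarantee holds for all rewards at once. We keep this requirement. With $R_{\max}=\max|R(s,a)|$, the quantity to control is

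$$\sup_{R\neq0}\frac{|\mathrm{Reg}|}{R_{\max}}=\|\boldsymbol\eta_{\hat{\mathbf w}}-\boldsymbol\eta_{\mathbf w^*}\|_1\le\|\boldsymbol\nu_{\hat{\mathbf w}}-\boldsymbol\nu^*\|_1. \tag{3}$$

**Definition 1.** The ergodic coefficient of a matrix $\mathbf G$ is $\tau(\mathbf G)=\max\{\|\mathbf v'\mathbf G\|_1:\mathbf v'\mathbf e=0,\ \|\mathbf v\|_1=1\}$. With $\mathbf Z_{\mathbf w}=(\mathbf I-\mathbf M_{\mathbf w}+\mathbf e\boldsymbol\pi_{\mathbf w}')^{-1}$, the condition number is $\kappa(\mathbf w)=\max\{1,\tau(\mathbf Z_{\mathbf w})\}$. We write $\kappa^*=\kappa(\mathbf w^*)$.

The coefficient $\tau(\mathbf Z_{\mathbf w})$ is the smallest of the four condition numbers allowed in [16]. Both $\kappa(\mathbf w)$ and $\boldsymbol\nu_{\mathbf w}$ are continuous in $\mathbf w$.

## 3. Estimating the Policy and Transition Probabilities

The algorithm uses half of the data to restrict the parameter by logistic regression. It then approximates the remaining stationary laws by low-dimensional subspaces, and uses the other half to choose among them. The subspaces are built from barycentric spanners [2].

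**Definition 2.** Let $\mathcal C$ be a nonempty compact set whose affine hull has dimension $d\le k$. A *spanner* of $\mathcal C$ is the vertex set $\mathbf u_0,\dots,\mathbf u_d\in\mathcal C$ of a simplex of largest $d$-dimensional volume. By Cramer's rule, each $\mathbf w\in\mathcal C$ has a unique representation

$$\mathbf w=\sum_{i=0}^d c_i\mathbf u_i,\qquad \sum_{i=0}^d c_i=1,\qquad |c_i|\le1. \tag{4}$$

Divide the range $[-1,1]^d$ of $(c_1,\dots,c_d)$ into closed cubes of side $2^{-j}$. The corresponding nonempty subsets of $\mathcal C$ are its *level-$j$ pieces*.

There are at most $2^{(j+1)k}$ such pieces. Two points of one piece differ by $\sum_{i\ge1}b_i(\mathbf u_i-\mathbf u_0)$ with $|b_i|\le2^{-j}$. Hence every piece $\mathcal P$ satisfies, in every seminorm,

$$\operatorname{diam}\mathcal P\le k2^{-j}\operatorname{diam}\mathcal C. \tag{5}$$

Take $m$ even and $\delta\in(0,1)$. For sufficiently large absolute constants $C_1,C_2$, set

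$$\varepsilon_0=\sqrt{\frac{k+\log(1/\delta)}m},\quad \lambda=C_1B^2\varepsilon_0^2,\quad \kappa_j=\frac{4^j}{B^9\varepsilon_0},\quad \alpha_j=C_2\sqrt{\frac{\Gamma+kj+\log(1/\delta)}m}.$$

**Algorithm 1.** Estimation of $\mathbf w^*$.

*Initialization.* Let $\hat\ell(\mathbf w)$ be the average of $-\log p_{\mathbf w}(y)$ over the first half of the sample. Let $\hat{\boldsymbol\nu}$ be the empirical distribution of the second half.

*Training phase.*

1. For each support $\mathcal I$, form $\mathcal C_{\mathcal I}=\{\mathbf w\in\mathcal W_{\mathcal I}:\hat\ell(\mathbf w)\le\min_{\mathcal W_{\mathcal I}}\hat\ell+9B^2\lambda\}$.
2. For each $j\ge0$ and each level-$j$ piece $\mathcal P$ of each $\mathcal C_{\mathcal I}$, take a spanner of $\{\mathbf w\in\mathcal P:\kappa(\mathbf w)\le\kappa_j\}$. If this set is empty, take a spanner of $\mathcal P$. Form the linear span of the vectors $\boldsymbol\nu_{\mathbf u}$, where $\mathbf u$ ranges over the spanner.
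3. Let $\mathcal V_j\subset\mathbb R^{\mathcal Y}$ be the union of the spans formed at levels $0,\dots,j$.

*Validation phase.* Let $\mathcal T_j=\{\operatorname{sign}(\mathbf f-\mathbf g):\mathbf f,\mathbf g\in\mathcal V_j\}$, with signs taken entrywise and $\operatorname{sign}0=1$. Call $\mathbf w\in\mathcal W$ *consistent* if

$$|\boldsymbol\sigma'(\boldsymbol\nu_{\mathbf w}-\hat{\boldsymbol\nu})|\le\alpha_j\qquad\text{for all }j\ge0\text{ and }\boldsymbol\sigma\in\mathcal T_j.$$

Return a consistent $\hat{\mathbf w}$ that minimizes

$$\operatorname{pen}(\mathbf w)=\min_{j\ge0}\ \min_{\mathbf f\in\mathcal V_j}\big\{\|\boldsymbol\nu_{\mathbf w}-\mathbf f\|_1+\alpha_j\big\}.$$

If no parameter is consistent, return $\mathbf 0$.

Levels with $\alpha_j>2+\alpha_0$ affect neither consistency nor the penalty, so only finitely many levels are needed. The consistent set is compact and the penalty is continuous, so the minimum is attained.

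Each $\boldsymbol\sigma$ acts as a test reward, on which the model's average must agree with the sample average. This phase is a form of Yatracos' method [17] with complexity penalties [5].

## 4. Log-Loss Generalization Guarantees

The sum of the excess log-losses of the policy and the transition model is

$$F(\mathbf w)=\mathbb E_{y\sim\boldsymbol\nu^*}\log\frac{p_{\mathbf w^*}(y)}{p_{\mathbf w}(y)}.$$

Fix a support $\mathcal I$ with $\mathbf w^*\in\mathcal W_{\mathcal I}$. In this section, derivatives are taken in its $k$ coordinates.

We begin with a self-concordance property of the kind used in [3]. The Hessian $\mathbf H_{\mathbf w}(y)$ of $-\log p_{\mathbf w}(y)$ is block diagonal. Its blocks are the covariance of $\boldsymbol\psi$ under $P_{\boldsymbol\xi}(\cdot|s,a)$ and that of $\boldsymbol\phi$ under $\mu_{\boldsymbol\theta}(\cdot|s)$. Passing from $\mathbf u$ to $\mathbf w$ changes each of these probabilities, and also their product $p_{\mathbf u}(y)$, by a factor of at most $e^{\|\mathbf w-\mathbf u\|_1}$. Since $\operatorname{Var}X=\min_x\mathbb E(X-x)^2$,

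$$\mathbf 0\preceq\mathbf H_{\mathbf w}(y)\preceq\tfrac k4\mathbf I,\qquad \mathbf H_{\mathbf w}(y)\preceq e^{\|\mathbf w-\mathbf u\|_1}\mathbf H_{\mathbf u}(y). \tag{6}$$

Let $Q(\boldsymbol\Delta)=\boldsymbol\Delta'\nabla^2F(\mathbf w^*)\boldsymbol\Delta$. Both $F$ and $\nabla F$ vanish at $\mathbf w^*$, and $\int_0^1(1-t)e^{-tB}dt\ge1/(2B)$ because $B\ge2$. Taylor's formula and (6) therefore give, for $\mathbf w=\mathbf w^*+\boldsymbol\Delta\in\mathcal W_{\mathcal I}$,

$$\frac{Q(\boldsymbol\Delta)}{2B}\le F(\mathbf w)\le\frac12e^{\|\boldsymbol\Delta\|_1}Q(\boldsymbol\Delta). \tag{7}$$

**Lemma 4.1** ([13]). *Let $\mathbf X_1,\dots,\mathbf X_t$ be i.i.d. positive semidefinite $k\times k$ matrices with mean $\mathbf I$ and spectral norm at most $b$. Then $t^{-1}\sum_i\mathbf X_i\succeq\mathbf I/2$ with probability at least $1-ke^{-t/(8b)}$.*

**Theorem 4.2.** *With probability at least $1-\delta/2$, we have $\mathbf w^*\in\mathcal C_{\mathcal I}$ and $F(\mathbf w)\le540B^2\lambda$ for every $\mathbf w\in\mathcal C_{\mathcal I}$.*

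**Proof.** The box $\mathcal W_{\mathcal I}$ has an $\ell_1$-net of radius 1 with at most $\lceil kK\rceil^k\le B^k$ points. For a net point $\mathbf u$, let $\boldsymbol\Sigma_{\mathbf u}=\nabla^2F(\mathbf u)+\lambda\mathbf I$. If $\lambda\le k$, apply Lemma 4.1 to $\boldsymbol\Sigma_{\mathbf u}^{-1/2}(\mathbf H_{\mathbf u}(y_i)+\lambda\mathbf I)\boldsymbol\Sigma_{\mathbf u}^{-1/2}$, with $b=2k/\lambda$ and $t=m/2$. Except with probability $ke^{-m\lambda/(32k)}$,

$$\nabla^2F(\mathbf u)\preceq2\nabla^2\hat\ell(\mathbf u)+\lambda\mathbf I. \tag{8}$$

If $\lambda>k$, then (8) holds surely by (6).

Next let $\mathbf g=\nabla\hat\ell(\mathbf w^*)$ and $\boldsymbol\Sigma=\nabla^2F(\mathbf w^*)+\lambda\mathbf I$. The vector $\mathbf g$ is an average of $m/2$ independent centered vectors with covariance $\nabla^2F(\mathbf w^*)$ and Euclidean norm at most $\sqrt k$. After multiplication by $\boldsymbol\Sigma^{-1/2}$, each coordinate of a summand has variance at most 1 and magnitude at most $\sqrt{k/\lambda}$. Bernstein's inequality, applied to each coordinate with deviation $\sqrt{\lambda/k}$, gives

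$$\|\boldsymbol\Sigma^{-1/2}\mathbf g\|_2^2\le\lambda \tag{9}$$

except with probability $2ke^{-3m\lambda/(16k)}$. Since $m\lambda/k\ge2C_1B(k+\log(1/\delta))$, the total failure probability of (9) and of (8) over the net is at most $\delta/2$ for large $C_1$.

Assume that all these inequalities hold. By (6) and (8), throughout the box,

$$\nabla^2F\preceq2e^2\nabla^2\hat\ell+e\lambda\mathbf I,\qquad\text{so}\qquad \nabla^2\hat\ell\succeq\tfrac1{15}\nabla^2F-\tfrac\lambda5\mathbf I.$$

Integrating along the segment from $\mathbf w^*$ to $\mathbf w=\mathbf w^*+\boldsymbol\Delta$ yields

$$\hat\ell(\mathbf w)-\hat\ell(\mathbf w^*)\ge\mathbf g'\boldsymbol\Delta+F(\mathbf w)/15-B^2\lambda/10.$$

By (9) and (7),

$$|\mathbf g'\boldsymbol\Delta|\le\sqrt{\lambda\,(Q(\boldsymbol\Delta)+\lambda B^2)}\le\sqrt{2B\lambda F(\mathbf w)}+B\lambda\le F(\mathbf w)/30+16B\lambda.$$

As $B\ge2$, we obtain $\hat\ell(\mathbf w)-\hat\ell(\mathbf w^*)\ge F(\mathbf w)/30-9B^2\lambda$ on the whole box. Both claims follow from the definition of $\mathcal C_{\mathcal I}$. □

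**Corollary 4.3.** *On the event of Theorem 4.2, if $\mathbf u$ and $\mathbf w^*$ belong to the same level-$j$ piece of $\mathcal C_{\mathcal I}$, then*

$$\|\mathbf u-\mathbf w^*\|_1\le kB2^{-j},\qquad F(\mathbf u)\le CB^84^{-j}\varepsilon_0^2.$$

**Proof.** The first claim follows from (5). On $\mathcal C_{\mathcal I}$ we have $F\le CB^4\varepsilon_0^2$, which gives the second claim when $kB2^{-j}>1$.

Otherwise, (7) shows that $Q(\mathbf w-\mathbf w^*)\le CB^5\varepsilon_0^2$ on $\mathcal C_{\mathcal I}$. Applying (5) to the seminorm $\sqrt Q$ gives $Q(\mathbf u-\mathbf w^*)\le Ck^24^{-j}B^5\varepsilon_0^2$. Since $\|\mathbf u-\mathbf w^*\|_1\le1$, the upper bound in (7) completes the proof. □

## 5. Bounds on Regret

The main step is to show that $\boldsymbol\nu_{\mathbf w}$ differs from an affine function of $\mathbf w$ by $O(\kappa F(\mathbf w))$. On the set found by logistic regression, $F$ is of order $\varepsilon^2$, up to powers of $B$. The nonlinear part therefore exceeds the target accuracy $\varepsilon$ only when $\kappa\varepsilon$ is large.

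**Lemma 5.1** ([6]). *For a stochastic matrix $\mathbf G$ and probability vectors $\mathbf p,\mathbf q$,*

$$h^2(\mathbf p'\mathbf G,\mathbf q'\mathbf G)\le\tau(\mathbf G)\,h^2(\mathbf p,\mathbf q).$$

**Lemma 5.2.** *Let $\kappa\ge1$.*

*(a) If $\kappa(\mathbf w)\le\kappa$, then $h(\boldsymbol\nu_{\mathbf w},\boldsymbol\nu^*)\le6\sqrt{\kappa F(\mathbf w)}$.*

*(b) If $\kappa^*\le\kappa$, there is a linear map $\mathbf J$, depending only on $\mathbf w^*$ and $\kappa$, such that every $\mathbf w$ with $\kappa(\mathbf w)\le\kappa$ satisfies*

$$\|\boldsymbol\nu_{\mathbf w}-\boldsymbol\nu^*-\mathbf J(\mathbf w-\mathbf w^*)\|_1\le192\,\kappa F(\mathbf w).$$

**Proof.** In this proof, distributions are written as row vectors. Let $T=\lceil8\kappa\rceil\le9\kappa$ and $F=F(\mathbf w)$.

Define a stochastic matrix $\mathbf G_{\mathbf w}$ on $\mathcal Y$ as follows. Given $y_0$, run the model $\mathbf w$ from the last state of $y_0$ to generate tuples $y_1,\dots,y_T$, and return one of them uniformly at random. Then $\boldsymbol\nu_{\mathbf w}\mathbf G_{\mathbf w}=\boldsymbol\nu_{\mathbf w}$.

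The matrix $\mathbf G_{\mathbf w}$ equals $T^{-1}\sum_{t=0}^{T-1}\mathbf M_{\mathbf w}^t$ multiplied on each side by a stochastic matrix. If $\mathbf v'\mathbf e=0$, then $\mathbf v'=\mathbf v'\mathbf Z_{\mathbf w}(\mathbf I-\mathbf M_{\mathbf w})$, and so

$$\mathbf v'\sum_{t=0}^{T-1}\mathbf M_{\mathbf w}^t=\mathbf v'\mathbf Z_{\mathbf w}(\mathbf I-\mathbf M_{\mathbf w}^T).$$

Consequently $\tau(\mathbf G_{\mathbf w})\le2\kappa(\mathbf w)/T\le1/4$.

Write $\mathbf G=\mathbf G_{\mathbf w^*}$. Let $\mathbb E$ refer to the path $(y_0,\dots,y_T)$ generated by $\mathbf w^*$ from $y_0\sim\boldsymbol\nu^*$. The path generated by $\mathbf w$ from the same initial law has likelihood ratio

$$\Lambda=\prod_{t=1}^T\frac{p_{\mathbf w}(y_t)}{p_{\mathbf w^*}(y_t)},\qquad \mathbb E\Lambda=1,\qquad \mathbb E[-\log\Lambda]=TF.$$

The last equality holds because every $y_t$ has law $\boldsymbol\nu^*$. By data processing,

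$$D(\boldsymbol\nu^*\mathbf G\,\|\,\boldsymbol\nu^*\mathbf G_{\mathbf w})\le\sum_y\nu^*(y)\,D\big(G(\cdot|y)\,\|\,G_{\mathbf w}(\cdot|y)\big)\le TF. \tag{10}$$

Put $h_0=h(\boldsymbol\nu_{\mathbf w},\boldsymbol\nu^*)$. The triangle inequality, (10) and Lemma 5.1 give

$$h_0\le h(\boldsymbol\nu^*\mathbf G,\boldsymbol\nu^*\mathbf G_{\mathbf w})+h(\boldsymbol\nu^*\mathbf G_{\mathbf w},\boldsymbol\nu_{\mathbf w}\mathbf G_{\mathbf w})\le\sqrt{TF}+h_0/2.$$

Thus $h_0\le2\sqrt{TF}$, which proves (a).

For (b), stationarity gives the identity

$$(\boldsymbol\nu_{\mathbf w}-\boldsymbol\nu^*)(\mathbf I-\mathbf G)=\boldsymbol\nu^*(\mathbf G_{\mathbf w}-\mathbf G)+(\boldsymbol\nu_{\mathbf w}-\boldsymbol\nu^*)(\mathbf G_{\mathbf w}-\mathbf G). \tag{11}$$

We linearize the first term on the right and bound the second. Let

$$U=(\mathbf w-\mathbf w^*)'\sum_{t=1}^T\nabla\log p_{\mathbf w^*}(y_t),\qquad b(y)=\frac1T\sum_{t=1}^T\mathbb E\big[U\,\mathbb 1\{y_t=y\}\big].$$

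The vector $\mathbf b$ is linear in $\mathbf w-\mathbf w^*$, and its entries sum to $\mathbb EU=0$. Concavity of $\log p_{\mathbf w}$ in $\mathbf w$ gives $U\ge\log\Lambda$. Hence

$$\Lambda-1-U=(\Lambda-1-\log\Lambda)-(U-\log\Lambda)$$

is a difference of two nonnegative variables, each with mean $TF$. The entry of $\boldsymbol\nu^*(\mathbf G_{\mathbf w}-\mathbf G)$ at $y$ is $T^{-1}\sum_t\mathbb E[(\Lambda-1)\mathbb 1\{y_t=y\}]$. Therefore

$$\|\boldsymbol\nu^*(\mathbf G_{\mathbf w}-\mathbf G)-\mathbf b\|_1\le\mathbb E|\Lambda-1-U|\le2TF. \tag{12}$$

For the second term, let $z(y)=\|G_{\mathbf w}(\cdot|y)-G(\cdot|y)\|_1\le2$. Pinsker's inequality and (10) give $\sum_y\nu^*(y)z(y)^2\le2TF$. We also have, entrywise,

$$|\nu_{\mathbf w}-\nu^*|\le(\sqrt{\nu_{\mathbf w}}-\sqrt{\nu^*})^2+2\sqrt{\nu^*}\,|\sqrt{\nu_{\mathbf w}}-\sqrt{\nu^*}|.$$

By Cauchy-Schwarz, the second term of (11) has $\ell_1$ norm at most

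$$\sum_y|\nu_{\mathbf w}(y)-\nu^*(y)|\,z(y)\le2h_0^2+2h_0\sqrt{2TF}\le14\,TF. \tag{13}$$

Since $\kappa^*\le\kappa$, we have $\tau(\mathbf G)\le1/4$. On vectors whose entries sum to zero, $\mathbf I-\mathbf G$ thus has the inverse $\sum_{i\ge0}\mathbf G^i$, of norm at most $4/3$. Define $\mathbf J(\mathbf w-\mathbf w^*)=\sum_{i\ge0}\mathbf b\mathbf G^i$. By (11)–(13), the remainder has norm at most $\frac43\cdot16\,TF\le192\kappa F$. □

Part (a) and (3) already sharpen Theorem 5.3 of [16] for its own estimator and sample size.

**Corollary 5.3.** *If the estimated policy and transition model each have excess log-loss at most $\varepsilon$, then $|\mathrm{Reg}|\le17R_{\max}\sqrt{\kappa(\hat{\mathbf w})\,\varepsilon}$.*

The next lemma is a standard entrywise perturbation bound (cf. [11]) that involves no condition number.

**Lemma 5.4.** *For every $\mathbf u$, we have $\|\boldsymbol\nu_{\mathbf u}-\boldsymbol\nu^*\|_1\le4|\mathcal S|\,\|\mathbf u-\mathbf w^*\|_1$.*

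**Proof.** By the Markov chain tree theorem [1], $\pi_{\mathbf u}(s)$ is proportional to a sum of products of $|\mathcal S|-1$ entries of $\mathbf M_{\mathbf u}$, indexed by the spanning trees directed toward $s$. With $x=\|\mathbf u-\mathbf w^*\|_1$, each entry, and each $p_{\mathbf u}(y)$, is within a factor $e^x$ of its value at $\mathbf w^*$. Thus $\nu_{\mathbf u}\ge e^{-2|\mathcal S|x}\nu^*$ entrywise, and the distance is at most $2(1-e^{-2|\mathcal S|x})$. □

We can now state the main result.

**Theorem 5.5.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and suppose that*

$$m\ge\frac C{\varepsilon^2}\left[\Gamma+k\log\Big(2+\min\Big\{B^9\kappa^*\varepsilon,\ \frac{B|\mathcal S|}\varepsilon\Big\}\Big)+\log\frac1\delta\right]. \tag{14}$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat{\mathbf w}\in\mathcal W$ with $\|\boldsymbol\nu_{\hat{\mathbf w}}-\boldsymbol\nu^*\|_1\le\varepsilon$. In particular,*

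$$|\bar R(\mathbf w^*)-\bar R(\hat{\mathbf w})|\le\varepsilon R_{\max}\qquad\text{for every reward function }R.$$

*The algorithm uses neither $\kappa^*$ nor $\varepsilon$.*

**Proof.** We show that $\mathbf w^*$ is consistent, bound the error by $4\operatorname{pen}(\mathbf w^*)$, and then bound this penalty.

*Step 1: consistency.* Condition on the first half of the sample, which fixes the sets $\mathcal V_j$. Each $\mathcal V_j$ is a union of at most $e^\Gamma2^{(j+2)k}$ subspaces of dimension at most $k+1$.

For a fixed pair of these subspaces, the sets $\{y:f(y)\ge g(y)\}$ form a class of VC dimension at most $2k+2$. For a class of VC dimension $d$, the largest deviation between empirical and true probabilities from $m/2$ samples is at most $C\sqrt{(d+t)/m}$, with probability at least $1-e^{-t}$ [7, Chapters 2–4]. At level $j$, take

$$t=2\log\big(e^\Gamma2^{(j+2)k}\big)+\log(2^{j+2}/\delta).$$

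A union bound over pairs and levels shows that, for large $C_2$, $\mathbf w^*$ is consistent with probability at least $1-\delta/2$. From now on we assume this event and that of Theorem 4.2.

*Step 2: selection.* Let $(j,\mathbf f)$ attain $\operatorname{pen}(\mathbf w^*)$ and let $(\hat j,\hat{\mathbf f})$ attain $\operatorname{pen}(\hat{\mathbf w})$. Put $a=\|\boldsymbol\nu^*-\mathbf f\|_1$, $\hat a=\|\boldsymbol\nu_{\hat{\mathbf w}}-\hat{\mathbf f}\|_1$ and $i=\max\{j,\hat j\}$. The vector $\boldsymbol\sigma=\operatorname{sign}(\hat{\mathbf f}-\mathbf f)$ belongs to $\mathcal T_i$. Both parameters are consistent, so

$$\|\hat{\mathbf f}-\mathbf f\|_1=\boldsymbol\sigma'(\hat{\mathbf f}-\mathbf f)\le a+\hat a+2\alpha_i.$$

It follows that

$$\|\boldsymbol\nu_{\hat{\mathbf w}}-\boldsymbol\nu^*\|_1\le2(a+\hat a+\alpha_i)\le2\operatorname{pen}(\mathbf w^*)+2\operatorname{pen}(\hat{\mathbf w})\le4\operatorname{pen}(\mathbf w^*). \tag{15}$$

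*Step 3: the penalty.* By (14), $\varepsilon_0\le\varepsilon$. Let $j\ge0$ be the first level with $\kappa_j\ge\kappa^*$. Then $j\le C\log(2+B^9\kappa^*\varepsilon)$.

Take a level-$j$ piece of $\mathcal C_{\mathcal I}$ containing $\mathbf w^*$, and let $\mathbf u_0,\dots,\mathbf u_d$ be the spanner chosen for it by the algorithm. Every $\mathbf u_i$ satisfies $\kappa(\mathbf u_i)\le\kappa_j$, and $\mathbf w^*=\sum_ic_i\mathbf u_i$ as in (4). The vector $\mathbf f=\sum_ic_i\boldsymbol\nu_{\mathbf u_i}$ lies in $\mathcal V_j$. Since $\sum_ic_i(\mathbf u_i-\mathbf w^*)=\mathbf 0$,

$$\mathbf f-\boldsymbol\nu^*=\sum_ic_i\big[\boldsymbol\nu_{\mathbf u_i}-\boldsymbol\nu^*-\mathbf J(\mathbf u_i-\mathbf w^*)\big].$$

Lemma 5.2(b) with $\kappa=\kappa_j$, Corollary 4.3 and $k+1\le B$ give

$$\|\mathbf f-\boldsymbol\nu^*\|_1\le C(k+1)\kappa_jB^84^{-j}\varepsilon_0^2\le C\varepsilon_0.$$

Hence $\operatorname{pen}(\mathbf w^*)\le C\varepsilon_0+\alpha_j$. If the first term attains the minimum in (14), this is at most $\varepsilon/4$ once the constant in (14) is large enough.

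If the second term attains the minimum, let $j$ instead be the first level with $2^j\ge32kB|\mathcal S|/\varepsilon$. Then $j\le C\log(2+B|\mathcal S|/\varepsilon)$. The set $\mathcal V_j$ contains $\boldsymbol\nu_{\mathbf u}$ for some $\mathbf u$ in the same piece as $\mathbf w^*$. By Corollary 4.3 and Lemma 5.4, $\operatorname{pen}(\mathbf w^*)\le\varepsilon/8+\alpha_j\le\varepsilon/4$.

In both cases, (15) and (3) finish the proof. □

The second term of the minimum in (14) gives a guarantee however badly the chain is conditioned.

The proof also applies, with $l=0$, when $P$ is any known transition model for which the chain is irreducible. The regret is then the loss from deploying the learned policy in the true MDP, so Theorem 5.5 improves the regret guarantee of [9] as well. With unknown dynamics we bound the regret as defined in [16], and make no claim about deployment.

## 6. Lower Bounds

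### 6.1. Construction Tools

For any fixed state $o$,

$$\tau(\mathbf Z)\le\max_{s\ne o}\mathbb E_s[T_o], \tag{16}$$

where $T_o$ is the hitting time of $o$. To see this, note that $\tau(\mathbf Z)$ is half the largest oscillation of $\mathbf Z\mathbf f$ over $\|\mathbf f\|_\infty\le1$. The Poisson equation gives

$$(\mathbf Z\mathbf f)(s)-(\mathbf Z\mathbf f)(o)=\mathbb E_s\sum_{t<T_o}\big(f(s_t)-\boldsymbol\pi'\mathbf f\big),$$

and all summands lie in one interval of length 2 that contains zero.

A *layered chain* has layers $0,\dots,T-1$. Layer 0 is a single state, and every transition advances the layer by one, modulo $T$. We retain only reachable states. Its stationary law is obtained by observing one excursion at a uniformly chosen layer. By (16), $\kappa\le T-1$ for every parameter.

A *coin* is a state with two successors, heads and tails. Given $\mathbf x$ with entries in $[-1,1]$, we can drive it by either parameter:

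- To use $\boldsymbol\xi$, give heads and tails the features $(\mathbf e+\mathbf x)/2$ and $(\mathbf e-\mathbf x)/2$, and set $\boldsymbol\theta=\mathbf 0$. The coin has *logit* $z=\boldsymbol\xi'\mathbf x$.
- To use $\boldsymbol\theta$, give those features to two actions called heads and tails. Set $\boldsymbol\xi=(1,0,\dots,0)$, and let $\psi_1$ indicate that the outcome agrees with the action. The logit is $z=\boldsymbol\theta'\mathbf x$.

The probability of heads is $\chi(z)=\frac12+\frac\beta2\tanh(z/2)$, with $\beta=1$ in the first case and $\beta=\tanh(1/2)$ in the second. In both cases, $d\chi/dz\ge1/12$ on $[-1,1]$. The KL divergence between the laws of (action, outcome) at logits $z,\tilde z$ is at most $(z-\tilde z)^2/8$. At all other states the features vanish, so actions and successors are uniform.

### 6.2. Sample Complexity

**Theorem 6.1.** *Let $1\le r\le n$, $1\le l\le N$, $K\ge1$, $\kappa\ge2$, $0<\varepsilon\le1/150$ and $0<\delta\le1/4$. There are a successor graph and features with the following property. Any estimator $\hat{\boldsymbol\eta}$ that achieves $\|\hat{\boldsymbol\eta}-\boldsymbol\eta_{\mathbf w^*}\|_1\le\varepsilon$ with probability at least $1-\delta$, for every $\mathbf w^*\in\mathcal W$ with $\kappa^*\le\kappa$, requires*

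$$m\ge\frac c{\varepsilon^2}\Big[\Gamma+k\log(2+\kappa\varepsilon)+\log\frac1\delta\Big].$$

**Proof.** Let $(k_0,d_0)$ be either $(r,n)$ or $(l,N)$, and drive all coins by the corresponding parameter. We construct families indexed by $\mathbf v\in\{1,\dots,L\}^{k_0}$, with $L\ge2$, such that for $\mathbf v\ne\tilde{\mathbf v}$,

$$\|\boldsymbol\eta_{\mathbf v}-\boldsymbol\eta_{\tilde{\mathbf v}}\|_1>\frac{8\varepsilon}{k_0}\,\#\{j:v_j\ne\tilde v_j\},\qquad D(\boldsymbol\nu_{\mathbf v}\|\boldsymbol\nu_{\tilde{\mathbf v}})\le C\varepsilon^2. \tag{17}$$

The Gilbert-Varshamov bound gives at least $L^{k_0/6}$ indices at mutual Hamming distance at least $k_0/4$. Their laws are more than $2\varepsilon$ apart, so the estimator identifies the index with error probability at most $\delta$. Fano's inequality [14] gives $Cm\varepsilon^2\ge\frac18k_0\log L-\log2$. Data processing for two of the indices gives

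$$Cm\varepsilon^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta.$$

Together these show that (17) implies

$$m\ge c\,\varepsilon^{-2}\big[k_0\log L+\log(1/\delta)\big]. \tag{18}$$

*Cost of the support.* Let $b=\lfloor d_0/k_0\rfloor$, $L=2b$ and $\rho=150\varepsilon\le1$. Use $k_0$ disjoint blocks of $b$ parameter coordinates. Each block has one nonzero entry, equal to $\pm\rho$, and $v_j$ specifies its position and sign in block $j$.

The chain has three layers, so its condition number is at most 2. It draws $j\in\{1,\dots,k_0\}$ and $\mathbf x\in\{-1,1\}^b$ uniformly. It then flips a coin whose logit is the inner product of $\mathbf x$ with block $j$. The last layer records $j$, $\mathbf x$ and the outcome.

If $v_j\ne\tilde v_j$, the two logits are opposite for at least half of the vectors $\mathbf x$, and the head probabilities then differ by at least $\rho/6$. Each such $j$ contributes at least $\rho/(18k_0)>8\varepsilon/k_0$ to the $\ell_1$ distance. The KL divergence is at most $\rho^2/2$. Thus (17) holds, and $\log L\ge\frac13\log(ed_0/k_0)$.

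*Cost of the condition number.* Suppose that $\kappa\varepsilon$ exceeds a large absolute constant. Set

$$\rho=\frac1{\lfloor1/(40\varepsilon)\rfloor},\qquad T=\lfloor\kappa\rfloor,\qquad L=\Big\lfloor\frac{(\rho T)^{1/4}}{25}\Big\rfloor,\qquad t=600L^2.$$

Then $40\varepsilon\le\rho\le\min\{80\varepsilon,1/3\}$, $t^2\le\rho T$ and $t+2\le T/2$. Also $L\ge2$ and $\log L\ge c\log(2+\kappa\varepsilon)$. Coordinate $j\le k_0$ of the parameter equals $v_j/L$, and the other coordinates are zero.

The chain has $T$ layers. It first draws $j\in\{1,\dots,k_0\}$ and one of $1/\rho$ branches uniformly.

- On the first branch, it flips $t$ coins with logit $v_j/L$ and stores the running count. Let $\hat v\in\{1,\dots,L\}$ be the value for which $\chi(\hat v/L)$ is closest to the fraction of heads. The chain moves to $(j,\mathbf x)$, with $\mathbf x\in\{-1,1\}^L$ uniform subject to $x_{\hat v}=1$.
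- On every other branch, it idles for $t$ steps and moves to $(j,\mathbf x)$ with $\mathbf x$ uniform.

The remaining $T-t-2\ge T/2$ layers retain $(j,\mathbf x)$.

The values $\chi(i/L)$ are at least $1/(12L)$ apart. By Hoeffding's inequality, $\Pr(\hat v\ne v_j)\le2e^{-2t/(24L)^2}\le1/4$. Given $j$, the law of $\mathbf x$ is

$$2^{-L}\Big(1+\rho\sum_{i=1}^L\Pr(\hat v=i)\,x_i\Big). \tag{19}$$

If $v_j\ne\tilde v_j$, the mean of $x_{v_j}$ differs by at least $\rho/2$ between the two models. Each such $j$ therefore contributes at least $\rho/(4k_0)\ge10\varepsilon/k_0$ to the $\ell_1$ distance.

The KL divergence between the tuple laws is the average of the divergences in the $T$ layers. In each of the first $t+2$ layers, it is at most the divergence between whole excursions, which is at most $\rho t/8$. In each remaining layer, it is at most the $\chi^2$ divergence between two laws of the form (19), which is at most $4\rho^2/(1-\rho)\le6\rho^2$. Hence

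$$D(\boldsymbol\nu_{\mathbf v}\|\boldsymbol\nu_{\tilde{\mathbf v}})\le\frac{(t+2)\rho t}{8T}+6\rho^2\le7\rho^2,$$

and (17) holds.

If $\kappa\varepsilon$ is below the absolute constant, then $k\log(2+\kappa\varepsilon)\le C\Gamma$ and the second construction is not needed. Taking the largest of the bounds (18) proves the theorem. □

Theorems 5.5 and 6.1 determine the minimax sample complexity, within absolute constants, as

$$\frac{r\log(en/r)+l\log(eN/l)+(r+l)\log(2+\kappa\varepsilon)+\log(1/\delta)}{\varepsilon^2}$$

whenever $\kappa\varepsilon\le B^{-9}$, or $\kappa\varepsilon\ge B$, or $\min\{n/r,N/l\}\ge B$. In the remaining range, the bounds differ by at most an additive $O(\varepsilon^{-2}k\log B)$.

### 6.3. Regularized Logistic Regression

**Proposition 6.2.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $m$, there is a one-parameter model with $R_{\max}=1$ whose condition numbers are all at most $3\varepsilon^2m$, and on which the estimator of [16] has $|\mathrm{Reg}|>\varepsilon/10$ with probability greater than $1/2$.*

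**Proof.** Let $t=\lceil\varepsilon^2m\rceil$, and use one action and $2t$ layers. The first $t$ layers flip coins with logit $\xi$ and count the heads. The last $t$ layers retain the count, and pay reward 1 if it is at least $2t/3$. All other rewards are zero. Then $\kappa\le2t\le3\varepsilon^2m$ for large $m$, and

$$\bar R(\xi)=\tfrac12\Pr\big(\mathrm{Bin}(t,\chi(\xi))\ge2t/3\big).$$

Take $\xi^*=\log2$, so that $\chi(\xi^*)=2/3$.

The estimator of [16] maximizes the likelihood on a fixed fraction $\gamma$ of the data over $\ell_1$-balls of radii $0,1,\dots$, and selects a radius on the remaining data. With probability tending to one, the unconstrained maximizer lies in $(0,1)$ and validation prefers it to zero. In that case, $\chi(\hat\xi)$ is the fraction of heads in $(1+o_P(1))\gamma m/2$ flips.

By the central limit theorem for this fraction and the Berry-Esseen bound for the binomial law, the regret converges in distribution to

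$$\tfrac14-\tfrac12\Phi\big(\varepsilon\sqrt{2/\gamma}\;Y\big),$$

where $Y$ is standard normal with distribution function $\Phi$. Its magnitude exceeds $\varepsilon/10$ whenever $|Y|\ge0.6$, an event of probability greater than $0.54$. □

Thus the estimator of [16] can fail with order $\kappa/\varepsilon^2$ samples, while Algorithm 1 needs only $O(\varepsilon^{-2}\log(2+\kappa\varepsilon))$ on the same models. The log-loss in this example is $O_P(1/m)$, so the factor $\sqrt\kappa$ in Corollary 5.3 is also tight.

### 6.4. Computation

**Proposition 6.3.** *Unless NP = RP, no randomized algorithm can both run in time polynomial in the model size and a given upper bound on $\kappa^*$, and return for every model, with probability at least $2/3$, a parameter $\hat{\mathbf w}$ with $\|\boldsymbol\eta_{\hat{\mathbf w}}-\boldsymbol\eta_{\mathbf w^*}\|_1\le1$.*

**Proof.** Take a 3-CNF formula with $N$ variables and a large number $t$ of clauses. Use one action, $l=N$ and $K=1$. From state $i\in\{0,\dots,t-1\}$, the chain moves to $0$ or to $i+1$ with equal probability. State $t$ starts a test.

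For each occurrence of a literal of variable $i$, the test flips $100t$ coins. Their logit is $\xi_i$ for a positive literal and $-\xi_i$ for a negative one. The literal passes if at least 60% of its flips are heads. The test succeeds if every clause has a passing literal. On success the chain moves to $0$, and on failure it returns to $t$.

Storing a position, a count and two flags suffices. The test therefore has polynomially many states and a fixed polynomial duration $T$. The mean time to reach $t$ from $0$ is $2^{t+1}-2$. If the test succeeds with probability $p$, its stationary mass is

$$\frac{T/p}{2^{t+1}-2+T/p}. \tag{20}$$

Suppose that the formula is satisfiable, and let $\boldsymbol\xi^*\in\{-1,1\}^N$ encode a satisfying assignment. True literals have head probability above $0.73$, so Hoeffding's inequality gives $p\ge1/2$. By (16), $\kappa^*\le3T+2$. By (20), the test has mass at most $2^{1-t}T$.

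Outside the test, the conditional stationary law of the tuples is known, with state $i$ having weight proportional to $2^{-i}$. We can therefore simulate any polynomial number of samples, with total variation error $o(1)$, without knowing $\boldsymbol\xi^*$.

Run the algorithm on these samples, and declare variable $i$ true if $\hat\xi_i>0$. If this assignment violates a clause, all three of its literals have head probability at most $1/2$ under $\hat{\boldsymbol\xi}$. Then $p\le3e^{-2t}\le4^{-t}$, and (20) is at least $1-2^{1-t}$. The $\ell_1$ error would exceed 1.

The algorithm thus finds a satisfying assignment with probability at least $2/3-o(1)$. An assignment can be verified in polynomial time, so NP = RP. □

## 7. Conclusion

When a sparse policy and transition model are learned from stationary tuples, the condition number affects the minimax sample complexity only through $\log(2+\kappa\varepsilon)$. The upper bound combines a second-order perturbation inequality with a validation step that uses the observed state frequencies. The polynomial dependence in earlier guarantees is a real limitation of regularized logistic regression, but it is not required by the statistical problem.

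Two questions remain open. One is the exact role of $B$ in the intermediate range of $\kappa\varepsilon$. The other is to find structured model classes in which the optimal sample size can be attained in polynomial time.
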